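\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\kb}{\bar{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{An eigenvalue-free proof of the Gaussian limit of the cross-MMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-MMD of Shekhar, Kim and Ramdas is a kernel two-sample statistic that needs no permutations, because its null distribution is asymptotically standard Gaussian, even when the kernel and the data distribution change with the sample size. The hard step in proving this is to show that the conditional variance, given one half of the data, is rarely much smaller than its mean. The original proof expands the kernel in eigenfunctions and treats two spectral regimes separately. We replace this step by a few lines that condition on the \emph{other} half of the data. The resulting proof uses only elementary moment bounds and the classical Berry--Esseen inequality. It gives the full uniform theorem with an explicit error bound, and places no condition on eigenvalues or on the ratio of the sample sizes.
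\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $\XX=(X_1,\dots,X_n)$ and $\YY=(Y_1,\dots,Y_m)$ be independent i.i.d.\ samples from distributions $P$ and $Q$, and consider testing $H_0:P=Q$ with a positive definite kernel $k$. The usual estimate of the squared maximum mean discrepancy (MMD) has a null limit that depends on the unknown $P$ \citep{gretton}. To avoid this, \citet{skr} split $\XX$ into $\XX_1,\XX_2$ of sizes $n_1,n_2\ge1$, and $\YY$ into $\YY_1,\YY_2$ of sizes $m_1,m_2\ge1$. Write $\widehat\mu_\ell$ and $\widehat\nu_\ell$ for the averages of $k(z,\cdot)$ over $z\in\XX_\ell$ and $z\in\YY_\ell$. Their studentized \emph{cross-MMD} statistic is
\begin{equation}
\label{eq:T}
T:=\frac{\langle\widehat\mu_1-\widehat\nu_1,\ \widehat\mu_2-\widehat\nu_2\rangle_k}{\widehat\sigma},
\qquad
\widehat\sigma^2:=\frac{\widehat\sigma_X^2}{n_1}+\frac{\widehat\sigma_Y^2}{m_1}.
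\end{equation}
Here $\langle\cdot,\cdot\rangle_k$ is the inner product of the reproducing kernel Hilbert space (RKHS) of $k$, and $\widehat\sigma_X^2,\widehat\sigma_Y^2$ are the empirical variances of the function $\widehat\mu_2-\widehat\nu_2$ over $\XX_1$ and $\YY_1$, with divisors $n_1$ and $m_1$. When $\widehat\sigma=0$, any value may be assigned to $T$.

The main theorem of \citet[Theorem~15]{skr} says that $T$ is asymptotically $N(0,1)$ under $H_0$, uniformly over classes of distributions that satisfy a moment condition. This is what allows their test to use a Gaussian threshold. Our purpose is to give a simpler proof of that theorem.

\begin{remark}
We work under $H_0$ throughout; the power of the test is a separate question, which we do not revisit. As in the original theorem, $k$ is nonrandom and measurable, and $P$ has a mean embedding $\mu$, so that $\langle f,\mu\rangle_k=\int f\,dP$ for every $f$ in the RKHS.
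\end{remark}

\noindent\textbf{Paper outline.} Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:related} compares it with earlier arguments. Section~\ref{sec:derive} rewrites $T$ in a form suited to the proof, and Section~\ref{sec:limit} states the theorems. Appendix~\ref{app:background} recalls the one external result that we need, and Appendix~\ref{app:proof} contains the complete proofs.

\subsection{Overview of the main results}
\label{sec:overview}

We prove a single finite-sample inequality (Theorem~\ref{thm:bound}),
\[
\sup_x|\PP(T\le x)-\Phi(x)|\le 6\,\delta^{1/8},
\]
where $\Phi$ is the standard normal distribution function. For balanced splits, $\delta$ is at most nine times the moment ratio that \citet{skr} assume to vanish. Their three null limit theorems for $T$ follow at once (Theorem~\ref{thm:limit}).

To see the idea, let $U$ be the numerator of $T$, scaled to have variance one. Let $V_1$ and $V_2$ be its conditional variances given the first and the second half of the data. Given the second half, $T$ is an ordinary two-sample $t$-statistic, and the error in its normal approximation has $V_2$ in the denominator. So we must show that $V_2$ is rarely small.

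If $V_2$ is small, then $U$ is likely to be small. But $U$ is also a sum of independent terms given the \emph{first} half, and a nearly Gaussian variable is rarely much smaller than its standard deviation. This looks circular, because the error in this second approximation has $V_1$ in the denominator. The remedy is to weight all probabilities by $V_1$. The weight cancels that denominator, and it does not change the law of $V_2$, since $V_1$ has mean one and is independent of $V_2$. Lemma~\ref{lem:key} carries this out.

\subsection{Comparisons to related work}
\label{sec:related}

\textbf{The original proof.} \citet[Appendix~B]{skr} build on the one-sample theory of \citet{kr}. We keep three ingredients of their argument: conditioning on the second half, expanding a fourth moment, and comparing the empirical variance with the conditional one.

The difference is in the lower bound on $V_2$. They diagonalize the centered kernel, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and distinguish two cases. If $\lambda_1^2/\sum_l\lambda_l^2$ has a positive limit, they apply a central limit theorem to the leading eigenfunction. If the limit is zero, they import a law of large numbers from \citet{kr} and bound an additional cross term. Lemma~\ref{lem:key} replaces the diagonalization and both cases, and it needs no estimate beyond those already required for the $t$-statistic. We also treat $\XX_1$ and $\YY_1$ as one weighted sample. This removes their step of joining two Gaussian limits by characteristic functions, as well as their separate argument for unrestricted $n/m$.

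\medskip\noindent
\textbf{Later work.} \citet{lsk} state the validity of the cross-MMD test under a moment condition with no eigenvalue hypothesis, and refer to \citet{skr} for the null limit. That hypothesis can also be removed by passing to subsequences, so its removal is not our contribution. For the linear kernel, \citet[Proposition~E.1]{wang} gives a short conditional Berry--Esseen proof, under a uniform fourth-moment bound and a nondegeneracy assumption. \citet{cr} obtain a Gaussian null limit for a different, martingale-based MMD statistic.

\medskip\noindent
\textbf{Related techniques.} Conditioning on each sample in turn is standard for decoupled U-statistics \citep{dlpg}. Weighting by $V_1$ is a form of size biasing, and the truncation in Lemma~\ref{lem:key} resembles the one in the proof of the Paley--Zygmund inequality. We are not aware of an earlier use of these devices to bound the conditional variance of a cross U-statistic from below.

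\section{Deriving a symmetric form of the cross-MMD}
\label{sec:derive}

Define the centered kernel $\kb(x,y):=\langle k(x,\cdot)-\mu,\ k(y,\cdot)-\mu\rangle_k$. It is symmetric, and $\int\kb(x,y)\,dP(y)=0$ for every $x$. For $\ell\in\{1,2\}$, list the points of the half $(\XX_\ell,\YY_\ell)$ as $Z_{\ell1},Z_{\ell2},\dots$. Under $H_0$ all the $Z_{\ell i}$ are i.i.d.\ with law $P$. Put
\[
r_\ell:=\frac1{n_\ell}+\frac1{m_\ell},\qquad r:=\max(r_1,r_2),\qquad
a_{\ell i}:=\frac1{\sqrt{r_\ell}}\times
\begin{cases}
1/n_\ell&\text{for the points of }\XX_\ell,\\
-1/m_\ell&\text{for the points of }\YY_\ell.
\end{cases}
\]
These weights satisfy
\begin{equation}
\label{eq:weights}
\sum_i a_{\ell i}=0,\qquad \sum_i a_{\ell i}^2=1,\qquad \max_i a_{\ell i}^2\le r.
\end{equation}
With $g_\ell(x):=\sum_i a_{\ell i}\,\kb(x,Z_{\ell i})$, the double sum $U:=\sum_{i,j}a_{1i}a_{2j}\,\kb(Z_{1i},Z_{2j})$ can be read in two ways:
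\begin{equation}
\label{eq:U}
U=\sum_i a_{1i}\,g_2(Z_{1i})=\sum_j a_{2j}\,g_1(Z_{2j}).
\end{equation}
Since the weights sum to zero, $\widehat\mu_\ell-\widehat\nu_\ell=\sqrt{r_\ell}\sum_i a_{\ell i}\,(k(Z_{\ell i},\cdot)-\mu)$. Hence the numerator in \eqref{eq:T} equals $\sqrt{r_1r_2}\,U$, and the function $\widehat\mu_2-\widehat\nu_2$ equals $\sqrt{r_2}\,g_2$ plus the constant $\langle\mu,\widehat\mu_2-\widehat\nu_2\rangle_k$. Writing $s_X^2,s_Y^2$ for the empirical variances of $g_2$ over $\XX_1$ and $\YY_1$, we obtain
\begin{equation}
\label{eq:TU}
T=U\big/\sqrt{\widehat V},\qquad\text{where}\quad
\widehat V:=\frac{s_X^2}{n_1r_1}+\frac{s_Y^2}{m_1r_1}
\end{equation}
is a convex combination of $s_X^2$ and $s_Y^2$.

\subsection{Gaussian limit under the null hypothesis}
\label{sec:limit}

For $Z,Z',Z''$ i.i.d.\ with law $P$, define the moment ratios
\[
A(k,P):=\frac{\E[\kb(Z,Z')^4]}{\E[\kb(Z,Z')^2]^2},\qquad
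B(k,P):=\frac{\E[\kb(Z,Z')^2\,\kb(Z,Z'')^2]}{\E[\kb(Z,Z')^2]^2}.
\]
Both are taken to be infinite unless $0<\E[\kb(Z,Z')^4]<\infty$. In the next theorem, the observation space may change with $n$ along with the kernel $k_n$.

\begin{theorem}
\label{thm:limit}
Let $m=m_n\to\infty$, $n_1=\lfloor n/2\rfloor$, $m_1=\lfloor m/2\rfloor$ and $\rho_n:=1/n+1/m_n$. Under $H_0$:
\begin{enumerate}
\item[(i)] If $k$ and $P$ are fixed and $0<\E[\kb(Z,Z')^4]<\infty$, then $T\stackrel{d}{\longrightarrow}N(0,1)$.
\item[(ii)] If $P$ is fixed and $\rho_nA(k_n,P)\to0$, then $T\stackrel{d}{\longrightarrow}N(0,1)$.
\item[(iii)] Let $\mathcal P_n$ be classes of distributions such that every sequence $P_n\in\mathcal P_n$ satisfies
\begin{equation}
\label{eq:cond}
\eta_n:=\rho_n^2A(k_n,P_n)+\rho_nB(k_n,P_n)\longrightarrow0.
\end{equation}
Then
\[
\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n}\ \sup_{x\in\mathbb R}\ |\PP_P(T\le x)-\Phi(x)|=0.
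\]
\end{enumerate}
\end{theorem}

Parts (i), (ii) and (iii) contain Theorems 4, 5 and 15 of \citet{skr}, respectively, and \eqref{eq:cond} is exactly the moment condition in their Assumption~1. They assume in addition that $\lambda_1^2/\sum_l\lambda_l^2$ converges in (ii) and (iii), and that $n/m_n$ has a nonzero limit in (iii). All three parts are consequences of the following bound.

\begin{theorem}
\label{thm:bound}
Suppose that $H_0$ holds and $0<\E[\kb(Z,Z')^4]<\infty$. Then, for all $n_1,n_2,m_1,m_2\ge1$,
\[
\sup_{x\in\mathbb R}|\PP(T\le x)-\Phi(x)|\le6\,\delta^{1/8},
\qquad\text{where}\quad\delta:=r^2A(k,P)+3rB(k,P).
\]
\end{theorem}

\section{Conclusion and future work}

The numerator of the cross-MMD is a sum of independent terms given either half of the data. One conditioning gives the Gaussian approximation, and the other shows that the variance in that approximation is rarely small. Using both makes spectral analysis of the kernel unnecessary.

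We have not tried to optimize the exponent $1/8$, and we leave open the best rate in terms of $\delta$. It would also be interesting to see whether the same weighting shortens the analysis of the cross-HSIC independence statistic \citep{hsic}, which is conditionally a U-statistic rather than a sum of independent terms.

\begin{thebibliography}{99}

\bibitem[Chatterjee and Ramdas(2025)]{cr}
A.~Chatterjee and A.~Ramdas. A martingale kernel two-sample test. arXiv:2510.11853, 2025.

\bibitem[de~la Pe\~na and Gin\'e(1999)]{dlpg}
V.~H. de~la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Kim and Ramdas(2024)]{kr}
I.~Kim and A.~Ramdas. Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30(1):683--711, 2024. arXiv:2011.05068.

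\bibitem[Lee et~al.(2026)]{lsk}
G.~Lee, S.~Shekhar, and I.~Kim. A semi-supervised kernel two-sample test. In \emph{AISTATS}, 2026. arXiv:2605.01775.

\bibitem[Shekhar et~al.(2022)]{skr}
S.~Shekhar, I.~Kim, and A.~Ramdas. A permutation-free kernel two-sample test. In \emph{Advances in Neural Information Processing Systems}, 2022. Theorem numbers refer to arXiv:2211.14908.

\bibitem[Shekhar et~al.(2023)]{hsic}
S.~Shekhar, I.~Kim, and A.~Ramdas. A permutation-free kernel independence test. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2212.09108.

\bibitem[Tyurin(2009)]{tyurin}
I.~Tyurin. New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726, 2009.

\bibitem[van Beek(1972)]{vanbeek}
P.~van Beek. An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality. \emph{Z.~Wahrscheinlichkeitstheorie verw.~Gebiete}, 23:187--196, 1972.

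\bibitem[Wang(2026)]{wang}
P.~Wang. Two-sample Behrens--Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598, 2026.

\end{thebibliography}

\appendix

\section{Background}
\label{app:background}

\begin{fact}[Berry--Esseen inequality]
\label{fact:BE}
If $\xi_1,\dots,\xi_N$ are independent real random variables with mean zero and $v:=\sum_i\E[\xi_i^2]\in(0,\infty)$, then
\[
\sup_{x\in\mathbb R}\Big|\PP\Big(\sum_i\xi_i\le x\sqrt v\Big)-\Phi(x)\Big|\le v^{-3/2}\sum_i\E|\xi_i|^3.
\]
\end{fact}

The inequality is known with a constant smaller than one on the right \citep{vanbeek,tyurin}. Any absolute constant would serve here, at the cost of changing the factor $6$ in Theorem~\ref{thm:bound}. By continuity of $\Phi$, the same bound holds for the events $\{\sum_i\xi_i<x\sqrt v\}$.

\section{Gaussian limiting distribution of \texorpdfstring{$T$}{T}}
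\label{app:proof}

\subsection{Proof of the general bound (Theorem~\ref{thm:bound})}

Multiplying $k$ by a positive constant changes neither $T$ nor $\delta$, so we assume that $\E[\kb(Z,Z')^2]=1$. Let $\E_\ell$ and $\PP_\ell$ denote expectation and probability given $(\XX_\ell,\YY_\ell)$, and set
\[
V_\ell:=\int g_\ell^2\,dP,\qquad R_\ell:=\Big(r\int g_\ell^4\,dP\Big)^{1/2}.
\]
Both depend only on $(\XX_\ell,\YY_\ell)$. In particular, $V_1$ and $V_2$ are independent. The proof has three steps.
\begin{itemize}
\item \textbf{Step 1} records the standard conditional estimates (Lemma~\ref{lem:basic}).
\item \textbf{Step 2} conditions on the first half to show that $V_2$ is rarely small (Lemma~\ref{lem:key}).
\item \textbf{Step 3} conditions on the second half to approximate the law of $T$.
\end{itemize}

\begin{lemma}[Step 1]
\label{lem:basic}
For $\ell\in\{1,2\}$:
\begin{enumerate}
\item[(a)] $\E[V_\ell]=1$ and $\E[R_\ell]\le\sqrt\delta$;
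\item[(b)] $\E_\ell[U^2]=V_\ell$, and on $\{V_\ell>0\}$ we have $\sup_x|\PP_\ell(U\le x\sqrt{V_\ell})-\Phi(x)|\le R_\ell/V_\ell$;
\item[(c)] $\E_2|\widehat V-V_2|\le2R_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For fixed $x$, the variable $g_\ell(x)$ is a sum of independent centered terms. Expanding its powers and using \eqref{eq:weights} gives
\[
\E[g_\ell(x)^2]=\E[\kb(x,Z)^2],\qquad
\E[g_\ell(x)^4]\le r\,\E[\kb(x,Z)^4]+3\,\E[\kb(x,Z)^2]^2.
\]
Integrating in $x$ gives $\E[V_\ell]=1$ and $\E[R_\ell^2]\le r(rA+3B)=\delta$, so $\E[R_\ell]\le\sqrt\delta$.

(b) Given $(\XX_\ell,\YY_\ell)$, formula \eqref{eq:U} writes $U$ as a sum of independent centered terms. By \eqref{eq:weights} and Cauchy--Schwarz, their variances add up to $V_\ell$, and their third absolute moments add up to at most $\sqrt r\int|g_\ell|^3\,dP\le R_\ell\sqrt{V_\ell}$. Now apply Fact~\ref{fact:BE}.

(c) The variance $s_X^2$ is the average of $g_2^2$ over $\XX_1$ minus the square of the average of $g_2$. Given $(\XX_2,\YY_2)$, the first average has mean $V_2$ and variance at most $n_1^{-1}\int g_2^4\,dP$. The second has mean zero and variance $V_2/n_1$. Therefore
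\[
\E_2|s_X^2-V_2|\le\Big(\frac1{n_1}\int g_2^4\,dP\Big)^{1/2}+\frac{V_2}{n_1}\le2R_2,
\]
because $V_2^2\le\int g_2^4\,dP$ and $n_1^{-2}\le n_1^{-1}\le r$. The same bound holds for $s_Y^2$, and hence for their convex combination $\widehat V$.
\end{proof}

The next lemma takes the place of the spectral argument.

\begin{lemma}[Step 2]
\label{lem:key}
For every $\eps>0$, we have $\PP(V_2\le\eps^2)\le3(\eps+\sqrt\delta)$.
\end{lemma}

\begin{proof}
Let $S:=\{V_2\le\eps^2\}$ and $F:=\{|U|\le2\eps\sqrt{V_1}\}$. Since $\Phi(2\eps)-\Phi(-2\eps)\le2\eps$, Lemma~\ref{lem:basic}(b) with $\ell=1$ gives
\[
V_1\,\PP_1(F)\le2\eps V_1+2R_1,
\]
which also holds trivially when $V_1=0$. Outside $F$ we have $V_1\le U^2/(4\eps^2)$. As $V_1$ has mean one and is independent of $S$, and $\E_2[U^2]=V_2$, it follows that
\begin{align*}
\PP(S)=\E[V_1\ind_S]
&\le\E[V_1\ind_F]+\frac{\E[U^2\ind_S]}{4\eps^2}\\
&=\E[V_1\,\PP_1(F)]+\frac{\E[V_2\ind_S]}{4\eps^2}
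\ \le\ 2\eps+2\sqrt\delta+\frac{\PP(S)}4.
\end{align*}
Rearranging proves the lemma.
\end{proof}

\noindent\textbf{Step 3.} Put $\eps:=\delta^{1/8}$. We may assume $\eps\le1/6$, since otherwise the theorem is trivial. Fix $x\in\mathbb R$ and let $x_\pm:=x\pm\eps|x|$. By the mean value theorem,
\[
|\Phi(x_\pm)-\Phi(x)|\le\eps|x|\,\Phi'(x/2)\le2\eps\,\Phi'(1)\le\eps/2.
\]
Condition on $(\XX_2,\YY_2)$ and suppose that $V_2>\eps^2$. By Lemma~\ref{lem:basic}(c) and Markov's inequality, the event $\{|\widehat V/V_2-1|\le\eps\}$ fails with conditional probability at most $2R_2/\eps^3$. On that event $|(\widehat V/V_2)^{1/2}-1|\le\eps$, so $\widehat V>0$ and \eqref{eq:TU} gives
\[
U\le x_-\sqrt{V_2}\quad\Longrightarrow\quad T\le x\quad\Longrightarrow\quad U\le x_+\sqrt{V_2}.
\]
Lemma~\ref{lem:basic}(b) with $\ell=2$ now shows that
\[
|\PP_2(T\le x)-\Phi(x)|\le\frac{R_2}{\eps^2}+\frac{2R_2}{\eps^3}+\frac\eps2
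\qquad\text{on }\{V_2>\eps^2\}.
\]
On $\{V_2\le\eps^2\}$ the left side is at most one. Taking expectations, and using $\E[R_2]\le\sqrt\delta=\eps^4$ together with Lemma~\ref{lem:key}, we get
\[
|\PP(T\le x)-\Phi(x)|\le\eps^2+2\eps+\frac\eps2+3(\eps+\eps^4)\le6\eps.
\]
This proves Theorem~\ref{thm:bound}.\qed

\subsection{Fixed and changing \texorpdfstring{$k$ and $P$}{k and P} (Theorem~\ref{thm:limit})}

For $n,m\ge2$, the balanced split has $n_\ell\ge n/3$ and $m_\ell\ge m/3$. Thus $r\le3\rho_n$ and $\delta\le9\eta_n$. By Theorem~\ref{thm:bound}, the distance $\sup_x|\PP_{P_n}(T\le x)-\Phi(x)|$ tends to zero along every sequence that satisfies \eqref{eq:cond}. Choosing $P_n\in\mathcal P_n$ so that this distance is within $1/n$ of its supremum over $\mathcal P_n$ proves (iii).

Cauchy--Schwarz gives $B\le A$. Since $\rho_n\le1$, we have $\eta_n\le2\rho_nA(k_n,P)$ when $P_n=P$, so (ii) follows from (iii). Finally, in (i) the ratio $A(k,P)$ is a finite constant and $\rho_n\to0$, so (i) follows from (ii).\qed

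\end{document}
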